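# Non-stationary Reinforcement Learning When the World Reacts: The Exact Price of Having No Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal dynamic regret can be attained without knowing the number $L$ or the amount $\Delta$ of changes, provided that the changes are fixed before play. We determine what can be attained when the environment may respond to the learner after a reaction time of $\tau$ rounds. We give one algorithm for all model classes of bounded eluder-type dimension, including multi-armed bandits, (generalized) linear bandits and tabular episodic MDPs. It attains the optimal trade-off between stationary and dynamic regret for all $L$, $\Delta$ and $\tau$ at once. In particular, over $T$ rounds and for $\tau\ge2$, the best guarantees without knowledge of $L$ or $\Delta$ are
$$\sqrt{LT}+T^{3/4}\tau^{-1/4}\qquad\text{and}\qquad \Delta^{1/3}T^{2/3}+T^{3/5}\tau^{-1/10},$$
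up to logarithmic and dimension factors. For $\tau=1$, both additive terms must be nearly linear. The lower bounds need only two Bernoulli arms, and rest on a multi-scale scheme that hides a drift using very few changes. We also show that no black-box reduction can attain the first of these guarantees.

## 1 Introduction

A central finding of non-stationary learning is that the learner need not be told how much the world will change. Auer et al. (2019) and Chen et al. (2019) proved this for bandits. Wei and Luo (2021) extended it to reinforcement learning (RL) through their reduction MASTER. It has dynamic regret $\widetilde O(\min\{\mathrm{Reg}_L^\star,\mathrm{Reg}_\Delta^\star\})$, where
$$\mathrm{Reg}_L^\star=\sqrt{LT},\qquad \mathrm{Reg}_\Delta^\star=\Delta^{1/3}T^{2/3}+\sqrt T .$$

All of these results assume an *oblivious* world, whose changes are fixed in advance. Yet a common reason for the world to change is the learner itself: users adapt, competitors respond, and other agents learn. The assumption matters to the algorithms, because they detect changes through rare, randomly timed inspections. A world that notices an inspection can change while it is under way.

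This paper determines how much of the theory survives. We let the environment see the history with a delay of $\tau$ rounds. Thus $\tau=T$ is the oblivious model and $\tau=1$ is the fully adaptive one. If $L$ or $\Delta$ is known, reaction turns out to cost nothing. If they are unknown, there is a polynomial price, and we identify it with matching upper and lower bounds.

**Table 1.** The additive term that accompanies each optimal rate when $L$ and $\Delta$ are unknown. Logarithmic and dimension factors are omitted.

| Reaction time | Method | Added to $\mathrm{Reg}_L^\star$ | Added to $\mathrm{Reg}_\Delta^\star$ |
|---|---|---|---|
| $\tau=T$ | MASTER (Wei and Luo, 2021) | $\sqrt T$ | $\sqrt T$ |
| any $\tau$ | MASTER, restarted every $\tau$ rounds | $T\tau^{-1/2}$ | $T\tau^{-1/2}$ |
| any $\tau$ | **Lower bound for black-box reductions** | $T\tau^{-1/2}$ | |
| $\tau\ge2$ | **SENTRY, and matching lower bound** | $T^{3/4}\tau^{-1/4}$ | $T^{3/5}\tau^{-1/10}$ |
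| $\tau=1$ | **Lower bound for all algorithms** | $T$ | $T$ |

**Applications and comparisons.** The lower bounds apply to every setting that contains two-armed Bernoulli bandits. Consider any algorithm with stationary regret $\widetilde O(\sqrt T)$, such as MASTER. With $\tau=2$, just $T^{1/3}$ changes force regret $\widetilde\Omega(T^{5/6})$, although $\sqrt{LT}=T^{2/3}$. With $\tau=1$, $\sqrt T$ changes force nearly linear regret.

Existing results do give an upper bound, since each block of $\tau$ rounds is oblivious and MASTER can be restarted on it. This costs $T/\sqrt\tau$, which is vacuous for constant $\tau$. Our algorithm, SENTRY, pays a sublinear price already at $\tau=2$. Its first guarantee can be written as $\sqrt{(L+\sqrt{T/\tau})\,T}$, whereas restarting gives $\sqrt{(L+T/\tau)\,T}$.

**High-level ideas.** An inspection that ends before the world can react is usually too short to reveal a change. SENTRY therefore pools weak second-moment evidence from many short inspections. The lower bound shows that the environment can erase essentially all other evidence. It keeps the learner's posterior mean almost constant by adjusting a hierarchy of hidden states on the schedule of a base-four counter.

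**Other related work.** Marinov and Zimmert (2021) and Qian and Wei (2026) give the closest lower bounds. They use adaptive adversaries that undo a switch when the learner explores. Their conclusions concern regret against comparators with different numbers of switches in the same changing environment. We ask only for dynamic regret in terms of the environment's own $L$ or $\Delta$, and we quantify the role of reaction time.

For oblivious environments, further prior-free results include Suk and Kpotufe (2022), Wang (2022) and Zhang (2026). The last of these, like SENTRY, doubles a rate parameter as evidence accumulates. The Bandit-over-Bandit method of Cheung et al. (2019) also has a $T^{3/4}$ term, but in an oblivious setting where that term is avoidable.

Our multi-scale inspections descend from Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). Estimating a squared bias by a product of independent residuals is classical (see Bickel and Ritov, 1988), and Foster et al. (2019) use a related estimator for model selection. Prokaj et al. (2011) hide the drift of a Brownian motion by feedback. Our construction has the additional task of using few jumps.

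## 2 Problem Setting, Main Results, and High-level Ideas

Fix a confidence level $\delta$. We write $a\lesssim b$ or $a=\widetilde O(b)$ if $a/b$ is at most a fixed polynomial in $\log(T/\delta)$ and the dimension $d$ defined below. In lower bounds, only powers of $\log T$ are hidden.

### 2.1 Problem setting

The learner knows a policy set $\Pi$ and a class $\mathcal M$ of models. A model $M$ assigns to each policy $\pi$ the law of an observation $Y$. This is a Euclidean vector with $\|Y\|\le2$, whose first coordinate is a reward in $[0,1]$. In bandit problems, $Y$ is just the reward. Let $y^M(\pi)$ be the mean observation and $f^M(\pi)$ the mean reward. We assume that optimal policies exist, and we write
$$D_\pi(M,M')=\|y^M(\pi)-y^{M'}(\pi)\|.$$

In round $t$, the environment selects $M_t\in\mathcal M$ and the learner selects $\pi_t$. The learner then sees an observation $Y_t$, with reward $R_t$, drawn from $M_t$ at $\pi_t$. With $f_t^\star=\max_\pi f^{M_t}(\pi)$, the dynamic regret is
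$$\text{D-Reg}=\sum_{t=1}^T(f_t^\star-R_t).$$
The benchmark is evaluated on the models that actually occur.

**Non-stationarity measure.**

**Definition 1.** The environment has *reaction time* $\tau\in\{1,\dots,T\}$ if each $M_t$ is a function of $(\pi_s,Y_s)_{s\le t-\tau}$ and a private random seed. Define
$$\Delta(t)=\sup_\pi D_\pi(M_t,M_{t+1}),\qquad \Delta_{[s,e]}=\sum_{t=s}^{e-1}\Delta(t),\qquad \Delta=\Delta_{[1,T]},$$
and $L=1+|\{t<T:\Delta(t)\ne0\}|$. We call $\Delta_I$ the *drift* on the interval $I$.

Here $L$ and $\Delta$ are random variables. Our upper bound holds for their realized values.

**Requirement on the model class.** We use a form of the eluder dimension (Russo and Van Roy, 2013; Osband and Van Roy, 2014) with a fixed reference model, as in Foster et al. (2021).

**Assumption 1.** An integer $d$ with the following property is known. For every $M\in\mathcal M$ and $\epsilon\ge1/T$, any sequence of pairs $(\pi_i,M'_i)\in\Pi\times\mathcal M$ that satisfies
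$$D_{\pi_i}(M'_i,M)>\epsilon\qquad\text{and}\qquad D_{\pi_j}(M'_i,M)\le\epsilon/d\quad\text{for all }j<i$$
has length at most $d$.

Appendix E verifies this, with polynomial $d$, for multi-armed bandits, linear bandits, generalized linear bandits and tabular episodic MDPs.

### 2.2 Main results

Let $B\in[\sqrt T,T]$ be the regret that the learner is willing to pay in a stationary world. Define
$$\Phi(B,L,\Delta,\tau)=\min\left\{\frac LB,\ \ \Big(\frac{\Delta^2}{B^3}\Big)^{1/5}+\frac\Delta B,\ \ \psi\right\},\qquad
\psi=\begin{cases}(B\tau)^{-1/3}&\text{if }\tau\ge2,\\ 1&\text{if }\tau=1.\end{cases}$$

**Theorem 2.** Under Assumption 1, SENTRY with input $B$, and with no knowledge of $L$, $\Delta$ or $\tau$, satisfies with probability at least $1-\delta$
$$\text{D-Reg}=\widetilde O\Big(B+\min\{\mathrm{Reg}_L^\star,\mathrm{Reg}_\Delta^\star\}+T\,\Phi(B,L,\Delta,\tau)\Big).$$

In a stationary world, this bound is $\widetilde O(B)$. The middle term is necessary already for oblivious environments (see Besbes et al., 2014). The next theorem shows that the last term is necessary too, jointly in all parameters.

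**Theorem 3.** There is $\Gamma=\mathrm{polylog}(T)$ for which the following holds. Let $B\in[\sqrt T,T]$, and suppose that a learner has expected regret at most $B$ on every stationary two-armed Bernoulli bandit. Fix $\tau$, an integer $\bar L\ge1$ and $\bar\Delta\ge0$. Then some two-armed Bernoulli environment with reaction time $\tau$ always has $L\le\bar L$ and $\Delta\le\bar\Delta$, and forces
$$\mathbb E[\text{D-Reg}]\ \ge\ T\,\Phi(B,\bar L,\bar\Delta,\tau)/\Gamma-B .$$

If a bound on $L$ or $\Delta$ is known, setting $B$ to the corresponding optimal rate recovers that rate for every $\tau$. The additive terms below therefore come entirely from the lack of this knowledge.

**Corollary 4.** Let $\tau\ge2$.

1. With $B=T^{3/4}\tau^{-1/4}$, SENTRY has regret $\widetilde O(\mathrm{Reg}_L^\star+B)$ for all $L$.
2. With $B=T^{3/5}\tau^{-1/10}$, it has regret $\widetilde O(\mathrm{Reg}_\Delta^\star+B)$ for all $\Delta$.

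If a learner attains either guarantee in expectation on two-armed Bernoulli bandits, with some $A\ge\sqrt T$ in place of $B$, then $A=\widetilde\Omega(B)$. For $\tau=1$, either guarantee requires $A=\widetilde\Omega(T)$.

Theorem 2 uses the structure of the model class. A good stationary algorithm alone would not suffice.

**Theorem 5.** For every $\tau$, there is a problem with the following two properties.

1. It admits an algorithm that satisfies Assumption 1 of Wei and Luo (2021) with regret bound $C(t)=\sqrt t$.
2. Every learner with stationary expected regret at most $B$ has $\mathbb E[\text{D-Reg}]\ge T/(12\sqrt\tau)$ in some environment with reaction time $\tau$ and $L\le1+8B/\sqrt\tau$.

Hence a black-box reduction that guarantees $\widetilde O(\mathrm{Reg}_L^\star+A)$, with $A\ge\sqrt T$, must have $A=\widetilde\Omega(T/\sqrt\tau)$.

*Remark.* The proof of Theorem 2 remains valid if $\Delta(t)$ is replaced by any upper bound. It uses the reaction time only to ensure that these numbers are determined ahead of time. Suppose that the sizes of the changes are bounded by an unknown sequence fixed in advance, as with an opponent that follows a step-size schedule. Then $B=\sqrt T$ gives the oblivious rate for that sequence, even if the directions of the changes are fully adaptive.

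### 2.3 High-level ideas

Suppose that an arm appears to be $\epsilon$-suboptimal. The budget $B$ allows $N=B/\epsilon$ samples of it. If the arm is secretly better by $\epsilon$ for a constant fraction of the time, the regret is of order $\epsilon T$. The three entries of $\Phi$ correspond to three ways of exposing this.

1. *Wait for a long constant stretch.* About $1/\epsilon^2$ samples from the raised mean reveal it. To stay hidden, the environment needs $L\gtrsim N\epsilon^2$, that is, $\epsilon\lesssim L/B$.

2. *Sample faster than the world reacts.* Take the samples in bursts of length $k\le\tau$. In each burst, multiply the normalized residual sums of the two halves. The product has mean about $k\epsilon^2$ and noise about $1$. Over $N/k$ bursts, the signal is visible unless $\epsilon\lesssim(Bk)^{-1/3}$.

3. *Make the world pay for reacting.* Use longer bursts, of length $k\approx1/(B\epsilon^3)$. The environment can now cancel the signal. Each unit of cancellation costs drift $1/\sqrt k$, so it needs $\Delta\gtrsim N\epsilon^2/\sqrt k$. This means $\epsilon\lesssim(\Delta^2/B^3)^{1/5}$.

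SENTRY runs all three at every scale. Theorem 3 shows that no other test does substantially better.

## 3 Algorithm

### 3.1 Probing at multiple scales

SENTRY keeps an estimate $\widehat M\in\mathcal M$. Let $\hat f$ be its reward function, $\hat\pi$ an optimal policy for it, and $\hat f^\star=\hat f(\hat\pi)$. A subscript $t$ refers to the estimate in force during round $t$.

**Probes.** A *level* is a power of two $\epsilon\in[T^{-1/2},1]$. For each level, let
$$\Pi_\epsilon=\{\pi:\hat f^\star-\hat f(\pi)\le2\epsilon\}.$$
Take a maximal sequence as in Assumption 1, with reference model $\widehat M$ and policies in $\Pi_\epsilon$. Pad its policies with copies of $\hat\pi$ to obtain *probes* $\pi_{\epsilon,1},\dots,\pi_{\epsilon,d}$. By maximality, every $M\in\mathcal M$ satisfies
$$\sup_{\pi\in\Pi_\epsilon}D_\pi(M,\widehat M)>\epsilon\quad\Longrightarrow\quad\max_j D_{\pi_{\epsilon,j}}(M,\widehat M)>\epsilon/d.\tag{1}$$

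**Lanes, slots and bursts.** Let $\lambda=C_0\sqrt{\log(2dT/\delta)}$ for a large absolute constant $C_0$. Let $k_\epsilon$ be the smallest power of two that is at least $(32d^2\lambda/\epsilon)^2$.

A *lane* is a triple $(\epsilon,j,k)$, where $j\le d$ and $k\in\{1,2,4,\dots,k_\epsilon\}$. The number of lanes is $J\lesssim1$. The lanes take turns in cyclic order, and each turn lasts two consecutive rounds.

Starting from its first round, lane $(\epsilon,j,k)$ divides time into *slots* of $2Jk$ rounds. It owns $2k$ rounds in each slot, including the first. A *burst* plays $\pi_{\epsilon,j}$ in these $2k$ rounds. Outside bursts, the learner plays $\hat\pi$.

The burst rounds of one lane form a *stream*. All rounds outside bursts form one further stream.

**Scores.** For a completed burst, let $S_1$ and $S_2$ be the sums of $(Y_t-y^{\widehat M}(\pi_{\epsilon,j}))/\sqrt k$ over its first $k$ and last $k$ rounds. Its *score* is
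$$Z=\mathrm{clip}\langle S_1,S_2\rangle,$$
where clip is the projection onto $[-16\lambda^2,16\lambda^2]$. Unfinished and aborted bursts have score $0$. A burst cut off by the horizon counts as aborted.

### 3.2 SENTRY: Equipping the probes with two tests

Let $r_n=2\lambda/\sqrt n$. A model $M$ *fits* a record $(\pi,\bar Y,n)$ if $\|y^M(\pi)-\bar Y\|\le r_n$. A *stage* is a maximal period during which the exploration rate $\eta$ is constant.

> **Algorithm 1: SENTRY**
>
> **Initialize:** $\eta\leftarrow B/T$, an arbitrary $\widehat M\in\mathcal M$, and an empty list of records.
>
> **For** $t=1,\dots,T$:
> 1. Let $(\epsilon,j,k)$ be the lane that owns round $t$. If $t$ opens one of its slots and $\epsilon\ge\eta$, start a burst with probability $\eta/\epsilon$.
> 2. Play $\pi_{\epsilon,j}$ if this lane is in a burst, and $\hat\pi$ otherwise. Observe $Y_t$. If a burst has just been completed, compute its score.
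> 3. If Test 1 fails, perform an *update*. Add one failing record to the list, and let $\widehat M$ be any model that fits all records. If there is none, erase the list and keep $\widehat M$. In both cases, abort all bursts in progress.
> 4. If Test 2 fails, double $\eta$ and abort all bursts in progress.
>
> **Test 1.** Consider each power of two $n$ such that the stream of round $t$ has had at least $n$ rounds since the last update. Let $\bar Y$ be the average of its last $n$ observations. Fail, with record $(\pi_t,\bar Y,n)$, if $\|\bar Y-y^{\widehat M}(\pi_t)\|>(2d+1)r_n$.
>
> **Test 2.** Fail if the current stage has had more than $\eta^2T$ updates. Also fail if some lane has started $n$ bursts in this stage and their scores sum to more than $\eta^2T+\lambda^3\sqrt n$.

Between two updates, each stream plays a single policy.

For the analysis, set $\Lambda=\min\{L,\,1+\Delta^{2/3}T^{1/3}\}$, so that $\sqrt{\Lambda T}\le\min\{\mathrm{Reg}_L^\star,\mathrm{Reg}_\Delta^\star\}$. Decompose the regret as
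$$\text{D-Reg}=\underbrace{\sum_t(f_t^\star-\hat f_t^\star)}_{\mathbf{term}_1}+\underbrace{\sum_t(\hat f_t^\star-\hat f_t(\pi_t))}_{\mathbf{term}_2}+\underbrace{\sum_t(\hat f_t(\pi_t)-R_t)}_{\mathbf{term}_3}.\tag{2}$$

The next two lemmas hold on an event $\mathcal E$ of probability at least $1-\delta$, defined in Appendix A. The first says that the tests fail only as often as the non-stationarity justifies.

**Lemma 6.** On $\mathcal E$:

- (a) there are $\lesssim\Lambda$ updates;
- (b) $\mathbf{term}_3\lesssim\sqrt{\Lambda T}$;
- (c) every stage has $\eta T\lesssim B+\sqrt{\Lambda T}$, and there are $\lesssim1$ stages.

The second lemma controls $\mathbf{term}_1$. Call probe $(\epsilon,j)$ *wrong* in round $t$ if $D_{\pi_{\epsilon,j}}(M_t,\widehat M_t)>\epsilon/d$. For a slot of lane $(\epsilon,j,k)$, let $s$ and $s'$ be the first and last rounds that the lane owns in it, and put
$$\beta=\min\{1,\sqrt k\,\Delta_{[s,s']}\}.$$
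This measures how much the environment can distort a burst in that slot.

**Lemma 7.** On $\mathcal E$, consider a stage with rate $\eta$ and a lane $(\epsilon,j,k)$ with $\epsilon\ge\eta$. The number $W_{\epsilon,j}$ of rounds of the stage in which probe $(\epsilon,j)$ is wrong satisfies
$$\epsilon W_{\epsilon,j}\lesssim\eta T+\sqrt{\Lambda T}+\mathbb 1[k<k_\epsilon]\,\frac{T}{(Bk)^{1/3}}+\min\Big\{\epsilon T,\ \frac1\eta\sum\beta\Big\}.$$
The sum is over the bursts that this lane starts in the stage.

The left side does not depend on $k$. Three choices of $k$ give the three entries of $\Phi$. The proofs are in Appendices B and C.

## 4 Lower Bounds: Hiding a Drift with Few Changes

### 4.1 Controlling the learner's posterior

Arm 1 always has mean $\frac12+\epsilon$. Arm 2 has mean $(1+\mu)/2$, where $\mu$ is a hidden state. A *pull* means a play of arm 2, and we encode its outcome as $x\in\{-1,+1\}$. Let $\mathbb P_0$ be the law of the interaction when $\mu\equiv0$. For each history, define the *weights*
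$$u(\mu)=\frac{\mathbb P(\text{this history, and the current state is }\mu)}{\mathbb P_0(\text{this history})}.$$

The learner's action probabilities cancel in this ratio, so the environment can compute $u$. A pull multiplies $u(\mu)$ by $1+\mu x$. A random change of state moves weight between states.

The total weight $G=\sum_\mu u(\mu)$ is the likelihood ratio, and a pull changes it by $x\sum_\mu\mu\,u(\mu)$. The environment therefore stays hidden as long as it keeps the first moment of $u$ near zero.

With states of size $\epsilon$, each pull moves this moment by about $\epsilon^2$. Correcting it with those same states requires a change with probability about $\epsilon$, which is too often. We instead make frequent corrections with large, unlikely states, and transfer the accumulated correction to smaller states at longer intervals. This needs only $\widetilde O(\epsilon^2)$ changes per pull.

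### 4.2 The multi-scale environment

Let $\ell=2\sqrt{\ln(16T^2)}$ and $\alpha_0=1/(64\ell(1+\log_2T))$. Fix $\epsilon$ and an integer $k$ such that
$$\epsilon\ge18B/T,\qquad k\ge\tau,\qquad B\epsilon^3k\le\alpha_0^2/16.\tag{3}$$
Since $B\epsilon\ge1$, we have $4\epsilon\sqrt k\le\alpha_0$. Choose the integer $m\in[0,\log_2T]$ for which $\alpha:=2^{m+2}\epsilon\sqrt k$ lies in $(\alpha_0/2,\alpha_0]$. For $0\le i\le m$, define heights, nominal weights and periods by
$$h_i=2^{i+2}\epsilon,\qquad w_i=4^{-i}/32,\qquad k_i=4^{m-i}k .$$
They satisfy $w_ih_i^2=\epsilon^2/2$ and $h_i\sqrt{k_i}=\alpha$.

The states are $0,\pm h_0,\dots,\pm h_m$. Initially, each of $\pm h_i$ has probability $w_i$, and state $0$ has the rest. Define the partial first moments
$$F_i(u)=\sum_{l<i}h_l\big(u(h_l)-u(-h_l)\big),\qquad 0\le i\le m+1 .$$

**Planning a move.** The environment plans a move after every $k$-th pull. Its *rank* is the smallest $i$ such that $k_i$ divides the number of pulls so far. If the current weights are $u$, the target weights are
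$$u'(\pm h_l)=\begin{cases}u(\pm h_l)&\text{if }l<i,\\ w_i\mp F_i(u)/(2h_i)&\text{if }l=i,\\ w_l&\text{if }l>i.\end{cases}$$
Thus $F_l(u')=0$ for every $l>i$.

**Executing a move.** A move planned after round $t$ is executed just before round $t+\tau$, using the weights $u,u'$ from the time of planning:

- a state $\mu\ne0$ becomes $0$ with probability $(u(\mu)-u'(\mu))_+/u(\mu)$;
- state $0$ becomes $\mu\ne0$ with probability $(u'(\mu)-u(\mu))_+/u(0)$.

The environment therefore has reaction time $\tau$. Since $k\ge\tau$, each move is executed before the next is planned.

**Giving up.** Let $N=\lceil8B/\epsilon\rceil$, so that $N\le9B/\epsilon\le T/2$. The environment stops planning moves as soon as one of the following occurs:

- the number of pulls reaches $N$;
- some $n$ consecutive pulls have $|\sum x|>\ell\sqrt{n/2}$;
- $G<1/2$.

**Lemma 8.** Until the environment gives up, all planned moves are well defined, and for $0\le i\le m$,
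$$w_i/2\le u(\pm h_i)\le2w_i,\qquad |F_{i+1}(u)|\le\frac{\epsilon^2\sqrt{k_i}}{8\alpha_0}.$$

**Lemma 9.** Suppose that (3) holds and that the learner has expected regret at most $B$ under $\mathbb P_0$. Then some environment with reaction time $\tau$ forces expected dynamic regret at least $\epsilon T/512$. It always makes at most $\widetilde O(B\epsilon)$ changes, each of size at most $1/\sqrt k$.

Appendix D proves both lemmas, followed by Theorem 3, Corollary 4 and Theorem 5.

## 5 Conclusion and Future Directions

Doing without prior knowledge of non-stationarity is free in an oblivious world, but has a polynomial price in a reactive one. Theorems 2 and 3 determine this price jointly in $T$, $B$, $L$, $\Delta$ and $\tau$.

We have not optimized the polynomial dependence on $d$. SENTRY must also find probes and consistent models, which is easy for multi-armed bandits but may be computationally hard in general. We have not verified Assumption 1 for linear MDPs or general contextual bandits, and infinite-horizon MDPs lie outside our protocol. It remains open whether these settings behave as in Theorem 2 or as in Theorem 5.

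## Appendix A. Concentration and the Scores

Condition on the environment's seed. The noise $\zeta_t=Y_t-y^{M_t}(\pi_t)$ is a martingale difference of norm at most $4$. By Pinelis (1994), a sum of $n$ Euclidean martingale differences of norm at most $b$ has norm at least $r$ with probability at most $2\exp(-r^2/(2nb^2))$.

For a slot of lane $(\epsilon,j,k)$ that opens in round $s$, define
$$a=\sqrt k\,\big(y^{M_s}(\pi_{\epsilon,j})-y^{\widehat M_s}(\pi_{\epsilon,j})\big),\qquad \nu=\min\{1,\|a\|^2\}.$$
Call the slot *exposed* if $\|a\|>\sqrt k\,\epsilon/(2d)$. These quantities are determined before the slot's coin is tossed.

Call the lane *safe* if $2J(k-1)+2\le\tau$. The last round it owns in the slot satisfies $s'\le s+2J(k-1)+1$. In a safe lane, $M_s,\dots,M_{s'}$ therefore depend only on rounds before $s$, so $\beta$ is also determined before the coin is tossed.

For a burst, let $\xi_1$ and $\xi_2$ be the sums of $\zeta_t/\sqrt k$ over its two halves. Rounds lost to an abort contribute zero. Define the *ideal score*
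$$Z^\circ=\mathrm{clip}\langle a+\xi_1,a+\xi_2\rangle,$$
and let $\bar Z$ be its conditional mean when the burst starts.

Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** Any $n$ consecutive rounds of a stream satisfy $\|\sum\zeta_t\|\le\lambda\sqrt n$.
- **(E2)** Take any run of consecutive slots of a lane, and let $p$ denote a slot's probability of starting a burst. Let $v$ be the constant $1$, or the indicator of being exposed, or (in a safe lane) $\beta$. Then
$$\tfrac12\sum_{\text{slots}}pv-\lambda^2\ \le\ \sum_{\text{bursts}}v\ \le\ 2\sum_{\text{slots}}pv+\lambda^2.$$
- **(E3)** Any $n$ consecutive bursts of a lane satisfy $|\sum(Z^\circ-\bar Z)|\le\lambda^3\sqrt n$.

These follow, respectively, from Pinelis's inequality, the multiplicative Chernoff bound for adapted $[0,1]$-valued variables, and Azuma's inequality. There are $O(JT^2)$ statements, and each fails with probability $e^{-\Omega(\lambda^2)}$. Hence $\mathbb P(\mathcal E)\ge1-\delta$ when $C_0$ is large enough.

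**Lemma 10.** On $\mathcal E$, suppose that a stage has $U$ updates and that a lane starts $n$ bursts in it. Let $Q=\lambda^3\sqrt n+32\lambda^2(\sum\beta+U+2)$. Then
$$\sum\nu-Q\ \le\ \sum Z\ \le\ 16\lambda^2\sum\nu+Q,$$
where all sums are over these bursts.

*Proof.* We first bound $\bar Z$. Given the start of a burst, we have $\|\xi_1\|,\|\xi_2\|\le\lambda$ except with probability $p_0=4e^{-\lambda^2/32}$.

Suppose that $\|a\|\le3\lambda$. The unclipped product has mean exactly $\|a\|^2$, because $\xi_1$ has mean zero and $\xi_2$ has mean zero given the first half. It is clipped only on the exceptional event, and its absolute value never exceeds $(3\lambda+4\sqrt T)^2$. So $|\bar Z-\|a\|^2|\le1/T$.

Suppose instead that $\|a\|>3\lambda$. Outside the exceptional event, the product is at least $\|a\|^2-2\lambda\|a\|-\lambda^2\ge2\lambda^2$. So $1\le\bar Z\le16\lambda^2$. In both cases,
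$$\nu-1/T\le\bar Z\le16\lambda^2\nu+1/T.\tag{4}$$

Next we show that every completed burst has $|Z-Z^\circ|\le32\lambda^2\beta$. This is trivial if $\beta=1$. Otherwise $S_i=a+\xi_i+b_i$, where $\|b_i\|\le\beta\le\lambda$, and $\|\xi_i\|\le\lambda$ by (E1).

- If $\|a\|\ge8\lambda$, both products exceed $16\lambda^2$, so $Z=Z^\circ$.
- If $\|a\|<8\lambda$, the products differ by at most $18\lambda\beta+\beta^2\le19\lambda\beta$.

Finally, at most $U+1$ bursts are aborted, and each of them has $|Z-Z^\circ|\le16\lambda^2$. Combining these bounds with (4) and (E3) proves the lemma. ∎

We record two further facts. First, the slots of a lane are disjoint, so
$$\sum_{\text{all slots}}\beta\le\min\{L,\ \sqrt k\,\Delta,\ 1+T/k\}\le\Lambda.\tag{5}$$
Second, consider a stage with rate $\eta$ and a lane with $\epsilon\ge\eta$ that starts $n$ bursts in it. By (E2), $k\epsilon^2\lesssim1$ and $\eta^2T\ge1$,
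$$n\lesssim1+\frac{\eta T}{\epsilon k},\qquad \epsilon k\lesssim\frac1\epsilon\le\frac1\eta\le\eta T.\tag{6}$$

## Appendix B. Proof of Lemma 6

Following Chen et al. (2019), split $[1,T]$ greedily into maximal *segments* $I$ with $\Delta_I\le|I|^{-1/2}$. For every segment but the last, extending it by one round gives drift above $(2|I|)^{-1/2}$. So there are at most $L$ segments. By Hölder's inequality, there are also at most $1+(\sqrt2\Delta)^{2/3}T^{1/3}$. Their number is therefore at most $2\Lambda$.

**(a)** Fix a segment $I$, and let $M$ be its first model. Every update in $I$ except the first uses only observations from $I$. By (E1), its record satisfies
$$\|y^M(\pi)-\bar Y\|\le\lambda/\sqrt n+|I|^{-1/2}\le r_n.$$
So $M$ fits all these records, and the list is erased at most once in $I$.

Set aside the first update and the erasing one. Group the others by their value of $n$, and by whether they precede the erasure. Within a group, let $\pi_i$ be the policy in the $i$-th record, and let $M_i'$ be the estimate that this record refuted. The failure of Test 1 gives
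$$D_{\pi_i}(M_i',M)>2dr_n.$$
For $j<i$, both $M'_i$ and $M$ fit record $j$, so $D_{\pi_j}(M_i',M)\le2r_n$.

By Assumption 1, each group has at most $d$ members. The segment thus contains at most $2+2d(1+\log_2T)$ updates.

**(b)** The updates cut time into $\lesssim\Lambda$ periods. Suppose that a stream has $n'$ rounds in one period. All of them, except possibly the last, passed Test 1. Split those rounds into consecutive blocks whose lengths are distinct powers of two.

A block of length $n$ contributes at most $(2d+1)nr_n\lesssim\sqrt n$ to $\mathbf{term}_3$, because the reward is a coordinate of $Y$. The stream therefore contributes $\lesssim\sqrt{n'}$ in this period. Summing over streams and periods with Cauchy–Schwarz gives (b).

**(c)** Cut time at the ends of segments and after each update. This gives $\lesssim\Lambda$ *pieces*. Fix a stage and a lane. We claim that the lane's bursts in this stage satisfy $\sum\nu\lesssim\Lambda$.

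Suppose that the lane's stream has $n'\ge2$ rounds in a piece. Let $n\ge n'/2$ be the largest power of two that is at most $n'-1$. The window formed by the first $n$ of these rounds passed Test 1. By (E1) and the drift bound on the segment, every round $t$ of the piece satisfies
$$D_{\pi_{\epsilon,j}}(M_t,\widehat M_t)\le(2d+2)r_n\lesssim1/\sqrt{n'}.$$
Hence the completed bursts contained in the piece have $\sum\|a\|^2\lesssim1$.

Every other burst is aborted or crosses the end of a piece. There are $\lesssim\Lambda$ such bursts, and each has $\nu\le1$. This proves the claim.

Lemma 10, (5) and part (a) now give $\sum Z\le\lambda^3\sqrt{n_b}+\widetilde O(\Lambda)$, where $n_b$ is the number of bursts. So either condition of Test 2 can end a stage only if $\eta^2T\lesssim\Lambda$. Since $\eta$ starts at $B/T$ and doubles, (c) follows. ∎

## Appendix C. Single-stage Analysis and Proof of Theorem 2

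**Proof of Lemma 7.** The stage has $U\le\eta^2T+1$ updates. Consider the slots of the lane that open during the stage. Let $X$ be the number that are exposed, and let $X'$ be the number that are exposed and start a burst. Let $V$ be the number with drift above $\epsilon/(2d)$, so that $V\le\min\{L,2d\Delta/\epsilon\}$.

Take a wrong round in one of these slots. Unless the slot has drift above $\epsilon/(2d)$, or an update occurred in it before that round, the slot is exposed. Allowing for the rounds before the first such slot,
$$W_{\epsilon,j}\le2Jk\,(1+U+V+X).$$
Also $W_{\epsilon,j}\le T$, so each resulting contribution to $\epsilon W_{\epsilon,j}$ may be capped at $\epsilon T$.

By (6), the first contributions satisfy $\epsilon k(1+U)\lesssim\eta T$ and
$$\min\{\epsilon T,\epsilon kV\}\lesssim\min\{\epsilon T,\ L/\epsilon,\ \Delta/\epsilon^2\}\le\sqrt{\Lambda T}.$$
By (E2), $X\lesssim(\epsilon/\eta)(X'+1)$. Hence
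$$\epsilon kX\lesssim\eta T+k\epsilon^2X'/\eta.\tag{7}$$
It remains to bound $k\epsilon^2X'$.

*Case $k=k_\epsilon$.* Consider a completed burst in an exposed slot with $\beta<1$. Its drift is less than $1/\sqrt k\le\epsilon/(4d)$. By (E1), its average observation differs from $y^{\widehat M}(\pi_{\epsilon,j})$ by more than
$$\frac\epsilon{4d}-\frac{\lambda}{\sqrt{2k}}\ge(2d+1)r_{2k}.$$
So it causes an update. Thus each burst counted by $X'$ is aborted, causes an update, or has $\beta=1$. Therefore
$$k\epsilon^2X'\lesssim\eta^2T+\sum\beta .$$

*Case $k<k_\epsilon$.* Every exposed slot has $\nu\gtrsim k\epsilon^2$. Test 2 did not fail before the last round of the stage, so $\sum Z\le\eta^2T+\lambda^3\sqrt n+16\lambda^2$. Lemma 10 and (6) give
$$k\epsilon^2X'\lesssim\eta^2T+\sum\beta+\sqrt{\frac{\eta T}{\epsilon k}}.$$
After division by $\eta$ and capping, the last term contributes
$$\min\Big\{\epsilon T,\sqrt{\frac{T}{\eta\epsilon k}}\Big\}\le(\epsilon T)^{1/3}\Big(\frac T{\eta\epsilon k}\Big)^{1/3}\le\frac T{(Bk)^{1/3}},$$
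where we used $\eta\ge B/T$. Substituting the two cases into (7) completes the proof. ∎

**Proof of Theorem 2.** Work on $\mathcal E$ and use (2). Lemma 6(b) bounds $\mathbf{term}_3$. By Lemma 6(c), it suffices to bound the other two terms within each stage by $\widetilde O(\eta T+\sqrt{\Lambda T}+T\Phi)$.

Only bursts contribute to $\mathbf{term}_2$. A lane with $n$ bursts contributes at most $4\epsilon kn$, which is $\lesssim\eta T$ by (6).

For $\mathbf{term}_1$, suppose that $f_t^\star-\hat f_t^\star>2\eta$. Let $\pi^\star$ be optimal for $M_t$, and put
$$z=f_t^\star-\hat f_t(\pi^\star)=(f_t^\star-\hat f_t^\star)+(\hat f_t^\star-\hat f_t(\pi^\star)).$$
Choose the level $\epsilon$ with $\epsilon<z\le2\epsilon$. Then $\epsilon\ge\eta$, $\pi^\star\in\Pi_\epsilon$ and $D_{\pi^\star}(M_t,\widehat M_t)>\epsilon$. By (1), some probe of level $\epsilon$ is wrong in round $t$. Since $f_t^\star-\hat f_t^\star\le2\epsilon$, the stage contributes at most
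$$2\eta T+2\sum_{\epsilon\ge\eta}\sum_{j\le d}\epsilon W_{\epsilon,j}$$
to $\mathbf{term}_1$. For each $(\epsilon,j)$, we bound the last two terms of Lemma 7 in three ways.

1. Take $k=k_\epsilon$. By (5), they are at most $L/\eta\le LT/B$. If $\Delta=0$, they vanish.

2. If $\Delta>0$, let $k'$ be the smallest power of two that is at least $\max\{1,B^{4/5}\Delta^{-6/5}\}$. Take $k=\min\{k',k_\epsilon\}$. By (5), they are at most
$$\frac T{(Bk')^{1/3}}+\frac{T\sqrt{k'}\,\Delta}B=O\Big(T\Big(\frac{\Delta^2}{B^3}\Big)^{1/5}+\frac{T\Delta}B\Big).$$

3. If $\tau\ge2$, let $k'\ge1$ be the largest power of two with $2J(k'-1)+2\le\tau$. Then $k'\gtrsim\tau$. Take $k=\min\{k',k_\epsilon\}$. This lane is safe, so (E2) and (5) give $\sum\beta\le2\eta\Lambda/\epsilon+\lambda^2$. The two terms are therefore
$$\lesssim\frac T{(B\tau)^{1/3}}+\min\Big\{\epsilon T,\frac\Lambda\epsilon\Big\}+\frac1\eta\ \le\ T\psi+\sqrt{\Lambda T}+\eta T.$$
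If $\tau=1$, the bound $T\psi=T$ is trivial.

The best of the three choices gives the theorem. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Lemma 8

We use induction over time, with the following additional claim:
$$\text{a planned move of rank }i\text{ has }\ u'(\pm h_l)\in[\tfrac34w_l,\tfrac54w_l]\ \text{ for all }l\ge i.\tag{8}$$
Regard the initialization as an executed move of rank $0$ whose weights equal its targets.

Fix $i$ and a moment before the environment gives up. Consider the last executed move of rank at most $i$. Let $u_c$ be the weights when it was planned, and let $u_c'$ be its targets. At most $k_i+\tau\le2k_i$ pulls have occurred since it was planned.

Let $\mu=\pm h_l$ with $l\le i$. Later moves have rank above $i$, so they leave $u(\mu)$ unchanged. The weight $u(0)$ does not change between planning and execution. The current weight is therefore
$$u(\mu)=\min\{u_c(\mu),u_c'(\mu)\}\,P_1+(u_c'(\mu)-u_c(\mu))_+\,P_2 .$$
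Here $P_1$ and $P_2$ are the products of $1+\mu x$ over the pulls since planning and since execution, respectively. The two coefficients sum to $u_c'(\mu)$.

We have $|\ln(1+z)-z|\le z^2$ for $|z|\le1/2$, and $h_l\sqrt{k_i}\le\alpha$. So either product $P$ satisfies
$$|\ln P|\le\ell h_l\sqrt{k_i}+2k_ih_l^2\le2\ell h_l\sqrt{k_i}\le1.$$
It follows that
$$|u(\mu)-u_c'(\mu)|\le4\ell h_l\sqrt{k_i}\;u_c'(\mu).\tag{9}$$

For $l=i$, the factor in (9) is $4\ell\alpha\le1/16$. Together with (8), this gives $u(\pm h_i)\in[w_i/2,2w_i]$.

Next, $F_{i+1}(u_c')=0$ by construction, and $u_c'(\pm h_l)\le2w_l$ by induction. So (9) gives
$$|F_{i+1}(u)|\le\sum_{l\le i}16\ell\,w_lh_l^2\sqrt{k_i}\le8(m+1)\ell\epsilon^2\sqrt{k_i}\le\frac{\epsilon^2\sqrt{k_i}}{8\alpha_0}.$$

Finally, suppose that a move of rank $i$ is planned now. For $i=0$, (8) is immediate. For $i\ge1$, it follows from
$$\frac{|F_i(u)|}{2h_i}\le\frac{\epsilon^2\sqrt{k_{i-1}}}{16\alpha_0h_i}=\frac{\alpha}{4\alpha_0}\,w_i\le\frac{w_i}4 .$$
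The nonzero states have total weight at most $4\sum_iw_i\le1/6$, and the same bound holds for their targets. Since $G\ge1/2$, we have $u(0)\ge1/3$. The transition probabilities are therefore valid. ∎

### D.2 Proof of Lemma 9

**The environment rarely gives up.** Under $\mathbb P_0$, the expected number of pulls is at most $B/\epsilon$. So it reaches $N$ with probability at most $1/8$. By Hoeffding's inequality, the second condition occurs with probability at most $2T^2e^{-\ell^2/4}=1/8$.

The process $G$, stopped when the environment gives up, is a $\mathbb P_0$-martingale that starts at $1$. It has at most $N$ nonzero increments, each equal to $\pm F_{m+1}(u)$. By Lemma 8 and (3), its final variance is at most
$$\frac{N\epsilon^4k}{64\alpha_0^2}\le\frac9{1024}.$$
By Chebyshev's inequality, it ends below $1/2$ with probability at most $1/8$. Hence the environment never gives up with $\mathbb P_0$-probability at least $1/2$.

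**The regret is large.** Let $K$ count the rounds in which the state is $h_0$ and the learner plays arm 1. Each such round has expected regret $\epsilon$. Let $u_t$ denote the weights when round $t$ is about to be played. Given the history, the learner's action is independent of the state. So
$$\mathbb E[K]=\mathbb E_0\sum_tu_t(h_0)\,\mathbb 1[\pi_t=1]\ge\frac12\cdot\frac{w_0}2\,(T-N)\ge\frac T{256}.$$

**There are few changes.** The state is the same when a move is planned and when it is executed. A given move therefore changes the state with probability at most
$$\mathbb E_0\Big[\mathbb 1[\text{the move is planned}]\sum_{\mu\ne0}|u'(\mu)-u(\mu)|\Big].$$
The states $\pm h_i$ contribute only for moves of rank at most $i$. There are at most $N/k_i$ such moves, and each contributes at most $4w_i$. The expected number of changes is thus at most
$$\sum_{i=0}^m\frac{4w_iN}{k_i}=\frac{2(m+1)N\epsilon^2}{\alpha^2}\le\frac{72(m+1)}{\alpha_0^2}\,B\epsilon=:L_0 .$$

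Now freeze the state whenever a change would bring the total above $512L_0$. By Markov's inequality, this alters the interaction with probability at most $1/512$. Since $K\le T$, we still have $\mathbb E[K]\ge T/512$.

Expected regret is nonnegative in every round, so $\mathbb E[\text{D-Reg}]\ge\epsilon T/512$. Each change has size at most $h_m/2\le1/\sqrt k$. ∎

### D.3 Proof of Theorem 3

Write $\Phi=\Phi(B,\bar L,\bar\Delta,\tau)$. We may assume $T\Phi\ge\Gamma B$, since otherwise the claim is trivial.

**Case 1: $\tau\ge2$ or $\bar\Delta\le B^{2/3}$.** Let
$$\Phi_0=\min\big\{\bar L/B,\ (\bar\Delta^2/B^3)^{1/5},\ (B\tau)^{-1/3}\big\}.$$
If $\bar\Delta\le B^{2/3}$, then $\bar\Delta/B\le(\bar\Delta^2/B^3)^{1/5}\le B^{-1/3}$, so $\Phi\le2\Phi_0$. Otherwise $\tau\ge2$ and the middle entries of both minima exceed $\psi$, so $\Phi=\Phi_0$.

Set $\epsilon=\Phi_0/\Gamma_0$ and $k=\lfloor\alpha_0^2/(16B\epsilon^3)\rfloor$, where $\Gamma_0$ is a sufficiently large polylogarithmic factor. Then $k\ge\tau$. If $\Gamma\ge36\Gamma_0$, we also have $\epsilon\ge18B/T$. So (3) holds.

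The environment of Lemma 9 makes $\widetilde O(B\epsilon)$ changes and has drift
$$\widetilde O(B\epsilon/\sqrt k)=\widetilde O(B^{3/2}\epsilon^{5/2}).$$
The hidden factors do not depend on $\Gamma_0$. Moreover, $B\epsilon\le\bar L/\Gamma_0$ and $B^{3/2}\epsilon^{5/2}\le\bar\Delta/\Gamma_0^{5/2}$. For large $\Gamma_0$, there are therefore fewer than $\bar L$ changes and the drift is at most $\bar\Delta$. The expected regret is at least $T\Phi/(1024\Gamma_0)$.

**Case 2: $\tau=1$ and $\bar\Delta>B^{2/3}$.** Here $\Phi\le2\min\{\bar L,\bar\Delta,B\}/B$. Let
$$N=\lceil8B\rceil,\qquad n_0=\big\lfloor\min\{(\bar L-1)/2,\ \bar\Delta,\ B\}\big\rfloor.$$
From $T\Phi\ge\Gamma B$ and $B\ge\sqrt T$, we get $n_0=\Omega(B\Phi)$ and $N\le T/2$.

Give arm 1 mean $3/4$. Secretly choose a uniformly random subset of $\{1,\dots,N\}$ of size $n_0$. For each $j$ in the subset, draw a fair bit, and let it be the mean of arm 2 while the $j$-th pull is awaited. At all other times, arm 2 has mean $1/2$. This environment has reaction time $1$, makes at most $2n_0$ changes, and has drift at most $n_0$.

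Whatever the subset is, the pulls return independent fair bits. So the history has the same law as in the stationary instance with means $(3/4,1/2)$, and it is independent of the subset. In particular, there are fewer than $N$ pulls with probability at least $1/2$.

Given any history with fewer than $N$ pulls, arm 2 currently has mean $1$ with probability $n_0/(2N)$. The expected regret is therefore at least
$$\frac14\cdot\frac{n_0}{2N}\cdot\frac{T-N}2=\Omega(T\Phi).\qquad∎$$

### D.4 Proof of Corollary 4

**Upper bounds.** With $B=T^{3/4}\tau^{-1/4}$, we have $T\psi=B$. For the second claim, recall from Case 1 above that $\Phi\le2\Phi_0$ when $\tau\ge2$. A weighted geometric mean then gives
$$\Phi\le2\Big(\frac{\Delta^2}{B^3}\Big)^{1/6}(B\tau)^{-1/18}=2\Delta^{1/3}B^{-5/9}\tau^{-1/18}.$$
This equals $2(\Delta/T)^{1/3}$ when $B=T^{3/5}\tau^{-1/10}$.

**Lower bounds.** A learner with either guarantee has stationary regret at most some $B'$ with $A\le B'=\widetilde O(A)$. We may assume $B'\le T$. Apply Theorem 3 with budget $B'$, and let $\psi$ refer to this budget.

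For the first guarantee, take $\bar L=\lceil B'\psi\rceil$ and $\bar\Delta=T$. Then $\Phi=\psi$, and
$$T\psi=\widetilde O\big(B'+\sqrt{B'T\psi}\big).$$
Hence $T\psi=\widetilde O(B')$. This gives $B'=\widetilde\Omega(T^{3/4}\tau^{-1/4})$ for $\tau\ge2$, and $B'=\widetilde\Omega(T)$ for $\tau=1$.

For the second guarantee, take $\bar L=T$. If $\tau\ge2$, take $\bar\Delta=B'^{2/3}\tau^{-5/6}$. Again $\Phi=\psi$, so
$$T(B'\tau)^{-1/3}=\widetilde O\big(B'+B'^{2/9}\tau^{-5/18}T^{2/3}\big).$$
Whichever term dominates, $B'=\widetilde\Omega(T^{3/5}\tau^{-1/10})$. If $\tau=1$, take $\bar\Delta=B'$. Then $T=\widetilde O(B'+B'^{1/3}T^{2/3})$, so $B'=\widetilde\Omega(T)$. ∎

### D.5 Proof of Theorem 5

We use the secret-sharing scheme of Shamir (1979). Let $\epsilon=1/(4\sqrt\tau)$, and let $q$ be a sufficiently large prime. The policies are a default policy and the elements of $\mathbb F_q$. The default policy always pays $1/2$.

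Playing an element is a *pull*. It returns a reward and a pair $(X,X')$, where $X$ is uniform on $\mathbb F_q\setminus\{0\}$. There are two kinds of model.

- In the null model, $X'$ is uniform and independent of $X$. Every element pays $\frac12-\epsilon$.
- For each polynomial $g$ of degree at most $2\tau$, there is a model with $X'=g(X)$. The element $g(0)$ pays $\frac12+\epsilon$, and the others pay $\frac12-\epsilon$.

**The base algorithm.** It makes $2\tau+1$ pulls and interpolates a polynomial. It tries that polynomial's constant term once, and then commits to the better of this element and the default policy. It reports $\tilde f_t=\frac12+\epsilon$ before committing, and the committed policy's reward afterwards.

In a stationary model, unless two values of $X$ coincide, $\tilde f_t\ge f^\star_t$ and
$$\sum_{s\le t}(\tilde f_s-R_s)\le2\epsilon\min\{t,2\tau+2\}\le\sqrt t.$$
Assumption 1 of Wei and Luo requires these two properties, up to drift terms, whenever a chosen non-stationarity measure totals at most $C(t)/t$. With the measure $2\cdot\mathbb 1[M_t\ne M_{t+1}]$, only stationary runs meet this condition. So the assumption holds.

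**The environment.** Start with a uniformly random $g$. Replace it with a fresh one $\tau$ rounds after every $\tau$-th pull, and stop after $\lfloor8B/\sqrt\tau\rfloor$ replacements.

Under the null model, there are at most $2B/\epsilon=8B\sqrt\tau$ pulls with probability at least $1/2$. On such histories, each polynomial is evaluated at most $2\tau-1$ times. Its values at distinct nonzero points, together with its constant term, are then independent and uniform.

We can therefore couple this interaction with the null interaction. On such histories, they agree unless some $X$ repeats or the learner plays the current $g(0)$. These exceptions have probability $O(T^2/q)$.

So with probability at least $1/3$, the learner never plays the optimal policy. Its expected regret is at least $\epsilon T/3=T/(12\sqrt\tau)$.

Finally, a guarantee $\widetilde O(\mathrm{Reg}_L^\star+A)$ gives $B=\widetilde O(A)$. It then requires
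$$T/\sqrt\tau=\widetilde O\big(A+(AT/\sqrt\tau)^{1/2}\big),$$
and hence $A=\widetilde\Omega(T/\sqrt\tau)$. ∎

## Appendix E. Verifying Assumption 1 for Several Problems

**Multi-armed bandits.** The policies in any sequence of Assumption 1 are distinct. So $d$ can be the number of arms.

The remaining examples use a standard determinant argument.

**Lemma 11.** Let $b,\kappa\ge1$. Suppose that for each $M$ there are vectors $x(\pi),v(M')\in\mathbb R^p$ of norm at most $b$ such that
$$\kappa^{-1}|\langle x(\pi),v(M')\rangle|\le D_\pi(M',M)\le\kappa\,|\langle x(\pi),v(M')\rangle| .$$
Then Assumption 1 holds with $d=O(\kappa^4+p\log(2p\kappa bT))$.

*Proof.* Let $d\ge2\kappa^4$, and suppose that a sequence of length $d+1$ exists. Write $x_i=x(\pi_i)$ and $v_i=v(M_i')$, and set
$$\Sigma_i=\frac{\epsilon^2}{2\kappa^2b^2}\,I+\sum_{j<i}x_jx_j^\top .$$
Then
$$\|v_i\|^2_{\Sigma_i}\le\frac{\epsilon^2}{2\kappa^2}+\frac{\kappa^2\epsilon^2}d\le\frac{\epsilon^2}{\kappa^2},\qquad|\langle x_i,v_i\rangle|>\frac\epsilon\kappa.$$
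By Cauchy–Schwarz, $\|x_i\|_{\Sigma_i^{-1}}>1$, so $\det\Sigma_{i+1}>2\det\Sigma_i$. Therefore
$$2^{d+1}\le\big(1+2(d+1)\kappa^2b^4T^2\big)^p.$$
This fails for a suitable $d$ of the stated order. ∎

**Linear and generalized linear bandits.** Let $f^\theta(\pi)=\sigma(\langle\pi,\theta\rangle)$, with $\pi$ and $\theta$ in the unit ball of $\mathbb R^p$. Assume $\kappa^{-1}\le\sigma'\le\kappa$ on $[-1,1]$. Lemma 11 applies with $x(\pi)=\pi$ and $v(\theta')=\theta'-\theta$. Also $\Delta(t)\le\kappa\|\theta_t-\theta_{t+1}\|$.

**Tabular episodic MDPs.** Consider $S$ states, $A$ actions, horizon $H$, a fixed initial state and Markov policies. One round is one episode, with step rewards $r_h\in[0,1]$. Using standard basis vectors $e$, let
$$Y=\Big(\frac1H\sum_hr_h,\ \ \frac1{\sqrt H}\sum_he_{(h,s_h,a_h,s_{h+1})},\ \ \frac1{\sqrt H}\sum_hr_h\,e_{(h,s_h,a_h)}\Big).$$
Then $\|Y\|\le\sqrt3$.

For $z=(h,s,a)$, let $q(z)$ be the probability that $\pi$ visits $z$ in $M$. Let $\theta(z)$ list the transition probabilities and the mean reward at $z$. Define $q'$ and $\theta'$ likewise for $M'$. Put
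$$v(z)=\|\theta(z)-\theta'(z)\|_1,\qquad E=\sum_z\|q(z)\theta(z)-q'(z)\theta'(z)\|_1 .$$

Comparing norms gives
$$\frac{E}{H\sqrt{SA(S+1)}}\le D_\pi(M,M')\le2E.$$
Since $\|\theta'(z)\|_1\le2$, we have $|E-\langle q,v\rangle|\le2\|q-q'\|_1$. Summing over next states gives $\|q-q'\|_1\le E$. Induction over layers gives $\|q-q'\|_1\le H\langle q,v\rangle$. Hence
$$\langle q,v\rangle/3\le E\le(2H+1)\langle q,v\rangle .$$

So Lemma 11 applies with $x(\pi)=q$, with $p=HSA$, and with $b$ and $\kappa$ polynomial in $H$, $S$ and $A$. The same bounds give
$$\Delta(t)\le2H(2H+1)\max_z\|\theta_t(z)-\theta_{t+1}(z)\|_1,$$
so Theorem 2 also holds for the usual measure of reward and transition variation.
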